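# Limits of $\{0,\frac12\}$-Cuts under Integer Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Chvátal closure of $P=\{x: Ax\le b\}$ depends only on $P$, while the $\{0,\frac12\}$-closure depends on the system that describes $P$. We ask whether a well-chosen reformulation, with arbitrary additional integer variables, lets $\{0,\frac12\}$-cuts do the work of the other Chvátal-Gomory cuts. In general it does not. For some $c>0$ we construct set partitioning systems with $m$ rows such that no pure integer reformulation with at most $2^{m^c}$ rows implies their mod-3 cuts, even after $c\log_2 m$ rounds of $\{0,\frac12\}$-cuts. The result is unconditional, and $O(\log m)$ rounds suffice with no reformulation. The same holds for every fixed modulus that is not a power of two. For modulus $2^t$, $t$ rounds suffice, and in the worst case a reformulation of polynomial size saves only a bounded number of them. The mod-3 lower bound carries over, for infinitely many sizes, to the standard formulations of the Clique Partitioning, Asymmetric Traveling Salesman, Plant Location, Acyclic Subgraph and Linear Ordering polytopes.

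## 1 Introduction

Let $Ax\le b$ be a system of $m$ inequalities (*rows*) with integer data and integer variables, and let $P:=\{x:Ax\le b\}$. An equation counts as two rows. We identify an inequality $a^Tx\le\beta$ with its slack, the affine function $\beta-a^Tx$.

Let $\sigma$ be a sum of rows, with repetitions allowed, in which every variable has a coefficient divisible by $q$. If $\epsilon\in\{0,\dots,q-1\}$ is the residue of its constant term, then $(\sigma-\epsilon)/q$ is a *mod-$q$ cut*. These cuts, over all $q$, define the Chvátal closure $P_1$. Up to the addition of rows, the mod-2 cuts are the $\{0,\frac12\}$-cuts of Caprara and Fischetti (1996), and they define the closure $P_{1/2}$. A *round* appends all mod-2 cuts to the current list of inequalities and changes nothing else. We write $P^{(r)}$ for the polyhedron obtained after $r$ rounds.

Caprara and Fischetti point out that $P$ determines $P_1$ but not $P_{1/2}$. The choice of the system matters a great deal. Doubling every row gives $P_{1/2}=P$, while listing a description of $P_1$ among the rows gives $P_{1/2}\subseteq P_1$. That description may be exponentially long, but additional variables often shorten long descriptions. This suggests a question which, to our knowledge, has not been studied: *can every integer program be rewritten compactly so that its $\{0,\frac12\}$-cuts imply the Chvátal-Gomory cuts of the original?*

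A *reformulation* of $Ax\le b$ is a system $A'y\le b'$, with integer data and any number of integer variables, together with an affine map $\varphi$ such that every integer point of $P$ is the image of an integer point of $Q:=\{y:A'y\le b'\}$. Its coefficients may be arbitrarily large, and it need not be efficiently computable. It *simulates the mod-$q$ cuts in $r$ rounds* if every point of $\varphi(Q^{(r)})$ satisfies all mod-$q$ cuts of $Ax\le b$.

We first record what is possible without reformulating. A *set partitioning system* has the form $Bx=1$, $x\ge0$, where $B$ is a $\{0,1\}$-matrix with no zero column. The idea in part (b) below is due to Buss and Clote (1996).

**Theorem 1** *(a) Every system simulates its mod-$2^t$ cuts in $t$ rounds. (b) A set partitioning system with $m$ rows simulates its mod-$q$ cuts in $O(\log q\,\log m)$ rounds.*

**Proof.** For (a), halve $\sigma$ and round, $t$ times.

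For (b), let $g=(\sigma-\epsilon)/q$. We may assume that no row is used $q$ or more times, so the coefficients of $g$ are at most $m$ in absolute value. Both $x_j$ and $1-x_j$ are sums of rows. Hence so is $g+K$, for some integer $K\le m^2+m$.

Let $2^{t-1}<q\le2^t$. If $K\ge1$, halving $\sigma+(2^t-q)(g+K)$ and rounding, $t$ times, gives $g+K'$ with $K'-1<(K-1)/2$. After $O(\log m)$ repetitions we have $K\le0$. $\square$

Our main result says that, for fixed $q$, reformulation cannot improve the order of the bound in (b).

**Theorem 2** *Fix an integer $q\ge3$ that is not a power of two. There are a constant $c>0$ and set partitioning systems, with arbitrarily many rows $m$, for which no reformulation with at most $2^{m^c}$ rows simulates the mod-$q$ cuts in $r\le c\log_2m$ rounds. In particular, no such reformulation has $\varphi(Q_{1/2})\subseteq P_1$.*

Thus mod-4 cuts always take at most two rounds, whereas mod-3 cuts can take logarithmically many in every compact formulation. Part (a) is nearly optimal as well.

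**Theorem 3** *There is a constant $c>0$ such that, for every $q\ge2$, there are set partitioning systems with arbitrarily many rows $m$ for which every reformulation simulating the mod-$q$ cuts in $r$ rounds has at least $m^{cq/2^r}-1$ rows.*

For $q=2^t$, a reformulation of these systems with at most $m^a$ rows therefore needs at least $t-\log_2((a+1)/c)$ rounds.

Earlier work treats cuts and reformulations mostly separately. Mod-$q$ cuts were studied by Caprara, Fischetti and Letchford (2000). Gentile, Ventura and Weismantel (2006) proved that rounds of mod-2 cuts reach the integer hull of a system that contains bounds on all variables. Bodur, Dash and Günlük (2017) showed that split cuts can be stronger in an extended formulation. Eisenbrand, Fiorini, Rohwedder and Wei (2026) approximate the Chvátal closure of packing problems by linear extended formulations.

The lower bounds of Fiorini et al. (2015), Rothvoss (2017), and Göös, Jain and Watson (2018) concern linear formulations, that is, $r=0$. One round already escapes such bounds: the matching polytope has no compact linear formulation, yet it is the $\{0,\frac12\}$-closure of a compact system (Edmonds, 1965). The bounds of Cevallos, Weltge and Zenklusen (2018) limit the number of integer variables, which we leave free.

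Our proofs use tools from communication complexity, credited where they appear. The closest in spirit is the separation of monotone span programs over different fields by Pitassi and Robere (2018). The additional difficulty here is that the cuts are formed modulo 2 and then combined with arbitrary real multipliers. We overcome it with a determinant estimate that turns low rank modulo a power of two into low rank over the reals.

Section 2 fixes the notation. Section 3 describes the value of an iterated cut as a function of the slack vector. Theorems 2 and 3 are proved in Section 4. Section 5 treats the five polytopes considered by Caprara and Fischetti, and Section 6 lists open questions.

## 2 Notation and basic definitions

Let $[\ell]:=\{1,\dots,\ell\}$. For $u,w\in Z_+^M$ let $|u|:=\sum_iu_i$ and $\binom wu:=\prod_i\binom{w_i}{u_i}$, and let $\mathbf 1_i$ be the $i$-th unit vector. At most $(M+1)^D$ vectors $u$ have $|u|\le D$.

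Every function $\Phi:Z_+^M\to Z$ has a *Newton expansion*

$$\Phi(w)=\sum_u\nu_u\binom wu,\qquad \nu_u:=\sum_{v\le u}(-1)^{|u|-|v|}\binom uv\Phi(v)\in Z. \tag{1}$$

If $\Phi$ is a polynomial of degree at most $D$, then $\nu_u=0$ for $|u|>D$.

A *rectangle* in a matrix is the product of a set of rows and a set of columns. The *density* of a subset of a finite set is its relative size. We write $X\circ Y$ for the entrywise product of two matrices, and use the inequality $\operatorname{rank}(X\circ Y)\le\operatorname{rank}X\cdot\operatorname{rank}Y$.

Graphs are loopless and may have parallel edges. For a node set $S$, $\delta(S)$ is the set of edges leaving $S$. An *expander* is a graph on $N$ nodes, of maximum degree at most $\Delta$, with $|\delta(S)|\ge|S|$ whenever $|S|\le N/2$. Here $\Delta$ is an absolute constant, chosen so that expanders exist for every $N$; see Hoory, Linial and Wigderson (2006).

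## 3 $\{0,\frac12\}$-cuts as functions of the slack vector

In this section $A'y\le b'$ is any system with $M$ rows, $Q$ is its polyhedron, and $s(y):=b'-A'y$. An inequality is *$r$-elementary* if it is a row, or if $r\ge1$ and it is the mod-2 cut of a sum of at most $M+1$ inequalities that are $(r-1)$-elementary.

**Lemma 1** *Every inequality obtained in $r$ rounds is a sum of $r$-elementary inequalities and a nonnegative integer. Hence the finitely many $r$-elementary inequalities define $Q^{(r)}$.*

**Proof.** The coefficient vectors of all the inequalities are integer vectors in the row space of $A'$. Such vectors form a lattice of rank at most $M$, so their residues modulo 2 span a space of dimension at most $M$.

Consider a cut $(\sigma-\epsilon)/2$ of round $r$. By induction, $\sigma$ is a nonnegative integer plus the sum of a list of $(r-1)$-elementary inequalities. The coefficient vectors in this list sum to zero modulo 2. Split the list into minimal sublists with this property. Each has at most $M+1$ members, and the cut is the sum of their cuts and a nonnegative integer. $\square$

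For an elementary inequality $g$ with a fixed derivation, define $\Phi_g:Z_+^M\to Z_+$ as follows. If $g$ is row $i$, let $\Phi_g(w):=w_i$. If $g$ is the cut of $g_1+\dots+g_p$, let

$$\Phi_g(w):=\Big\lfloor\tfrac12\sum_j\Phi_{g_j}(w)\Big\rfloor .$$

Then $\Phi_g$ is nondecreasing, $\Phi_g(0)=0$, and $g(y)=\Phi_g(s(y))$ at every integer point $y\in Q$.

**Lemma 2** *Let $g$ be $r$-elementary, and let $\nu_u$ be the Newton coefficients of $\Phi_g$.*

*(a) If $\Phi_g(w)\ge k\in Z_+$, then $\Phi_g(u)\ge k$ for some $u\le w$ with $|u|\le2^rk$.*

*(b) For $v,w\in Z_+^M$ we have $\Phi_g(w)\le(M+1)^r\max_iw_i$ and $\Phi_g(w+2^rv)=\Phi_g(w)+\sum_iv_i\Phi_g(2^r\mathbf 1_i)$.*

*(c) If $\nu_u\ne0$, then $\Phi_g(u)\ge1$. If $t\ge1$ and $|u|>2^rt$, then $2^t$ divides $\nu_u$.*

**Proof.** The claims are clear for rows. Otherwise let $\Psi:=\sum_j\Phi_{g_j}$ and use induction on $r$.

(a) Since $\Psi(w)\ge2k$, we can choose integers $0\le k_j\le\Phi_{g_j}(w)$ with sum $2k$. Take the componentwise maximum of the vectors that induction gives for the pairs $(g_j,k_j)$.

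(b) The inequality is immediate. By induction, $\Psi(w+2^rv)-\Psi(w)$ is twice an integer linear function of $v$ that does not depend on $w$. So $\Phi_g(w+2^rv)-\Phi_g(w)$ equals this linear function. Its coefficients are found by setting $w=0$.

(c) The first claim follows from (1) and monotonicity. For the second, it suffices by (1) to show that $\Phi_g$ is congruent modulo $2^t$ to an integer-valued polynomial of degree at most $2^rt$.

By induction there are integer-valued polynomials $H\equiv\Psi\pmod 2$ and $H'\equiv\Psi\pmod{2^{t+1}}$, of degrees at most $2^{r-1}$ and $2^{r-1}(t+1)$. Reducing the Newton coefficients of $H$ modulo 2, we may assume $H\ge0$. The binomial expansion of $(1-2)^H$ shows that the parity bit of $\Psi$ is congruent modulo $2^{t+1}$ to

$$H'':=\sum_{j=1}^{t+1}(-2)^{j-1}\binom Hj .$$

Hence $(H'-H'')/2$ is integer-valued and congruent to $\Phi_g$ modulo $2^t$. Its degree is at most $2^{r-1}(t+1)\le2^rt$. $\square$

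Part (a) extends the observation of Yannakakis (1991) that two edges witness the positive slack of a blossom inequality. Part (c) is akin to the modulus amplification of Beigel and Tarui (1994).

Now let $F=(F(\pi,\xi))$ be a nonnegative matrix with a zero in every row. The system *realizes $F$ in $r$ rounds* if there are integer points $y_\xi\in Q$ and affine functions $\hat f_\pi$, nonnegative on $Q^{(r)}$, with $\hat f_\pi(y_\xi)=F(\pi,\xi)$.

In that case Farkas' lemma writes $\hat f_\pi$ as a nonnegative combination of the constant 1 and $r$-elementary inequalities. The constant is not used, because row $\pi$ has a zero. All these inequalities lie in the span of $1,s_1,\dots,s_M$. By Carathéodory's theorem,

$$\hat f_\pi=\sum_{g\in\mathcal G_\pi}\beta_{\pi,g}\,g,\qquad\beta_{\pi,g}>0, \tag{2}$$

for a set $\mathcal G_\pi$ of at most $M+1$ inequalities that are $r$-elementary. For $u\in Z_+^M$ define the rectangle

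$$R_u:=\{\pi:\Phi_g(u)\ge1\text{ for some }g\in\mathcal G_\pi\}\times\{\xi:s(y_\xi)\ge u\}. \tag{3}$$

By monotonicity, *$F$ is positive on every $R_u$*.

## 4 Lower bounds for reformulations

### 4.1 A family of set partitioning systems

We use the mod-$q$ Tseitin constraints of Buss et al. (2001), with $\ell$ copies of each variable. Göös, Jain and Watson (2018) count violated parity constraints in a similar way.

Let $G=(V,E)$ be a connected graph with $N$ nodes, $n\ge q$ edges, an arbitrary orientation and a distinguished node $v_0$. A *labeling* $z$ gives each edge a value in $\{0,\dots,q-1\}$. Its *defect* at $v$ is

$$\operatorname{def}_v(z):=\Big(\sum_{e\text{ into }v}z_e-\sum_{e\text{ out of }v}z_e-[v=v_0]\Big)\bmod q ,$$

where $[\cdot]$ denotes an indicator. The defects sum to $-1$ modulo $q$. Hence

$$f(z):=\frac1q\Big(\sum_v\operatorname{def}_v(z)-(q-1)\Big)$$

is a nonnegative integer. Suitable labels on a spanning tree move all the defect to one node, so $f$ takes the value zero. A *partial labeling* $\alpha$ labels only some of the edges, and $|\alpha|$ is their number.

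**Lemma 3** *Let $G$ be an expander, and let $\alpha$ label a set $I$ of fewer than $N/4$ edges. Then $G-I$ has a "large" component with more than $N/2$ nodes, and its other, "small", components have at most $|I|$ nodes in total. For each component $S$, the sum of the defects over $S$ has the same residue $\gamma_S(\alpha)$ modulo $q$ in all completions of $\alpha$. Every vector in $\{0,\dots,q-1\}^V$ with these residues is the defect vector of a completion.*

**Proof.** If there were no large component, some union of components would have between $N/4$ and $N/2$ nodes, which forces $|I|\ge N/4$. The union $U$ of the small components satisfies $|U|\le|\delta(U)|\le|I|$.

Edges with both ends in $S$ cancel in the sum over $S$. Labels on a spanning tree of each component can be chosen, one leaf at a time, to produce the required defects. $\square$

Fix $\ell\ge(4n)^{20}$. A *table* $\xi$ puts a label in each cell $(e,j)\in E\times[\ell]$. A *selection* is an element $\pi$ of $\Pi:=[\ell]^E$. It reads from $\xi$ the labeling $\xi_\pi:=(\xi(e,\pi_e))_{e\in E}$. Let

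$$F(\pi,\xi):=f(\xi_\pi).$$

Our system has a variable $x_{e,j,a}\ge0$ for each cell $(e,j)$ and label $a$. It also has a variable $x_{v,\kappa,\alpha}\ge0$ for each node $v$, each $\kappa\in[\ell]^{\delta(v)}$ and each labeling $\alpha$ of $\delta(v)$. The equations are

$$\sum_ax_{e,j,a}=1\qquad\text{for all }e,\ j, \tag{4}$$

$$\sum_{\alpha:\,\alpha_e=a}x_{v,\kappa,\alpha}+\sum_{a'\ne a}x_{e,\kappa_e,a'}=1\qquad\text{for all }v,\ \kappa,\ e\in\delta(v),\ a. \tag{5}$$

The integer solutions correspond to the tables. The number $m$ of rows satisfies $\ell\le m\le\ell^{O(1)}$, with an exponent that depends only on the maximum degree of $G$.

For a selection $\pi$, consider the following sum of nonnegativity rows:

$$\Sigma_\pi:=\sum_v\sum_\alpha\operatorname{def}_v(\alpha)\,x_{v,\pi|_{\delta(v)},\alpha}. \tag{6}$$

The identities $\sum_{\alpha:\alpha_e=a}x_{v,\kappa,\alpha}=x_{e,\kappa_e,a}$ and $\sum_\alpha x_{v,\kappa,\alpha}=1$ are integer combinations of (4) and (5). Substitute them into (6), working modulo $q$. The contributions of the two ends of each edge cancel, and only the constant $-1$ remains.

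Hence there is a mod-$q$ cut that equals $(\Sigma_\pi-(q-1))/q$ on $P$. Its value at the table $\xi$ is $F(\pi,\xi)$. Consequently, *a reformulation that simulates the mod-$q$ cuts in $r$ rounds realizes $F$ in $r$ rounds.*

### 4.2 Splitting a rectangle

In this subsection labels are restricted to $\{0,\dots,p-1\}$, where $2\le p\le q$, and $\Xi$ is the set of tables with such labels. A rectangle in $\Pi\times\Xi$ is *full of type $\alpha$* if the labelings $\xi_\pi$ read on it are exactly the completions of $\alpha$.

The next lemma is a variant of the rectangle partitions of Göös, Pitassi and Watson (2020) and Garg et al. (2020). We include a proof.

**Lemma 4** *Let $1\le d\le n$, and let $R\subseteq\Pi\times\Xi$ be a rectangle. There are "exceptional" selections of density at most $\ell^{-d/2}$ and "exceptional" tables of density at most $\ell^{-2n}$ with the following property. The pairs of $R$ with neither member exceptional are covered by at most $\ell^{2d}$ disjoint full rectangles contained in $R$, each of a type $\alpha$ with $|\alpha|<d$.*

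**Proof.** Let $R=X\times Y$. While the remaining part of $X$ has density greater than $\ell^{-d/2}$, choose $I\subseteq E$ and $\kappa\in[\ell]^I$, with $|I|$ as large as possible, such that at least a fraction $\ell^{-|I|/2}$ of the remaining selections extend $\kappa$. Remove the set $X'$ of these selections. The selections left at the end are exceptional.

The density of $X'$ is at most $\ell^{-|I|}$ and exceeds $\ell^{-|I|/2-d/2}$, so $|I|<d$. By maximality, a uniform $\pi\in X'$ has the following property:

$$\pi\text{ takes prescribed values on }j\text{ edges outside }I\text{ with probability at most }\ell^{-j/2}. \tag{7}$$

For each $X'$, split $Y$ into sets $Y'$ according to the labels $\alpha$ in the cells $(e,\kappa_e)$, $e\in I$. No pair $(I,\kappa)$ is chosen twice, so there are at most $(n\ell p)^d\le\ell^{2d}$ rectangles $X'\times Y'$. Declare exceptional the tables in every $Y'$ of density less than $\ell^{-4n}$. Their total density is at most $\ell^{-2n}$.

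It remains to show that every other $X'\times Y'$ is full. Let $\omega$ be a primitive $p$-th root of unity, and let $\chi\in\{0,\dots,p-1\}^{E\setminus I}$ have support $S\ne\emptyset$. Put

$$\zeta(\xi):=\mathbb E_{\pi\in X'}\ \omega^{\chi\cdot\xi_\pi},\qquad t:=2\lceil2n\log_2\ell\rceil .$$

Expand $\mathbb E_{\xi\in\Xi}|\zeta|^t$ using independent uniform $\pi^1,\dots,\pi^t\in X'$. A term vanishes if, for some $e\in S$, some value occurs exactly once among $\pi^1_e,\dots,\pi^t_e$. Otherwise, for every $e\in S$, at least $t/2$ of these values repeat an earlier one.

For each $e$ there are at most $2^tt^{t/2}$ ways to specify $t/2$ repetitions. Exposing $\pi^1,\pi^2,\dots$ in order and using (7), a specification for all $e\in S$ holds with probability at most $\ell^{-|S|t/4}$. Thus

$$\mathbb E_{\xi\in\Xi}|\zeta|^t\le\eta^{|S|t},\qquad\eta:=2\sqrt t\,\ell^{-1/4}.$$

Since $Y'$ has density at least $2^{-t}$, Hölder's inequality gives $|\mathbb E_{\xi\in Y'}\zeta|\le2\eta^{|S|}$.

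From $t\le6n\log_2\ell\le6n\ell^{1/4}$ and $p\le n$ we get $(np\eta)^2\le24n^5\ell^{-1/4}<1/9$. So the nontrivial Fourier coefficients of the distribution of $\xi_\pi$ outside $I$, for a uniform pair in $X'\times Y'$, have absolute sum at most

$$2\big((1+p\eta)^n-1\big)\le 2\big(\exp(1/3)-1\big)<1.$$

By Fourier inversion, every completion of $\alpha$ has positive probability. $\square$

### 4.3 Proof of Theorem 3

Let $G$ be an expander with $N=4q$ nodes, and take $p=d=q$. Suppose that a system with $M$ rows realizes $F$ in $r$ rounds. We show that

$$(M+1)^{2^r}\ge\ell^{q/2}.$$

This proves the theorem, since $\ell$ may be arbitrarily large and $m\le\ell^{O(1)}$ with an absolute exponent.

By (2) and Lemma 2(a), the rectangles $R_u$ with $|u|\le2^r$ cover the positive entries of $F$. Assume that there are fewer than $\ell^{q/2}$ of them, and apply Lemma 4 to each. Let $z^*$ have defect 1 at $2q-1$ nodes and defect 0 elsewhere, so that $f(z^*)=1$.

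Some selection $\pi$ is exceptional for none of the rectangles. All the exceptional tables together have density less than $\ell^{q/2-2n}\le q^{-n}$. So some table $\xi$ with $\xi_\pi=z^*$ is exceptional for none of them either. The pair $(\pi,\xi)$ therefore lies in a full rectangle on which $F$ is positive. Its type $\alpha$ is a restriction of $z^*$ with $|\alpha|<q$.

By Lemma 3, at least $q$ of the unit defects of $z^*$ lie in the large component. Erasing $q$ of them changes no residue $\gamma_S(\alpha)$. Thus $\alpha$ has a completion with $f=0$, a contradiction. $\square$

### 4.4 Proof of Theorem 2

If $q'$ divides $q$, every mod-$q'$ cut is a mod-$q$ cut. We may therefore assume that $q$ is an odd prime.

Let $G_0=(V,E_0)$ be an oriented expander on $N$ nodes. Obtain $G$ by replacing each edge with $q-1$ parallel copies, oriented in the same way. Put

$$\ell:=(4n)^{20},\qquad d:=\lfloor N/25\rfloor,\qquad h:=\lceil N^{1/5}\rceil .$$

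The system (4)–(5) for $G$ has $m\le N^{O(1)}$ rows, so Theorem 2 follows from the next statement.

**Proposition 1** *For large $N$, no system with $M$ rows realizes $F$ in $r$ rounds if $2M+2\le2^h$ and $2^r\le h$.*

We shall construct a matrix $\Gamma$ of nearly full rank whose entrywise product with each cut in (2) has small rank. This follows the rank method of Razborov (1990), in the manner of Pitassi and Robere (2018) and de Rezende et al. (2020).

From now on, labelings of $G$ use only the labels 0 and 1, so $p=2$. A labeling of $G_0$ is *encoded* on $G$ by writing each value $a$ as $a$ ones followed by zeros. This preserves the defects.

Call a partial labeling $\alpha$ of $G$ *dead* if none of its completions has both $f=0$ and defect 0 at every node all of whose edges are labeled by $\alpha$. Extensions of a dead partial labeling are dead. For a function $\psi$ on labelings, let $\psi(\alpha)$ denote its sum over the completions of $\alpha$. The next construction is the mod-$q$ form of that of Grigoriev (2001).

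**Lemma 5** *There is a function $\psi:\{0,1\}^E\to Z[1/q]$, with total sum 1, such that whenever $|\alpha|\le6d$ the number $\psi(\alpha)$ is an integer multiple of $q^{-|\alpha|}$ in $[0,1]$, and is zero if $\alpha$ is dead.*

**Proof.** Let $\Lambda$ be the set of vectors $\lambda\in(Z/qZ)^V$ that have fewer than $N/2$ nonzero entries and take different values at the two ends of at most $6d$ edges of $G_0$. Let $\omega$ be a primitive $q$-th root of unity. For labelings $z$ of $G_0$ put

$$\psi_0(z):=q^{-|E_0|}\sum_{\lambda\in\Lambda}\omega^{\lambda\cdot\operatorname{def}(z)} .$$

The sum is an integer, because $\Lambda$ is closed under multiplication by nonzero scalars.

Let $\alpha_0$ label a set $I\subseteq E_0$ with $|I|\le6d<N/4$. Summing over its completions removes every $\lambda$ that is not constant on each component of $G_0-I$. By Lemma 3, the remaining $\lambda$ are exactly those that vanish on the large component and are constant on each small one. Therefore

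$$\psi_0(\alpha_0)=q^{-|I|}\prod_{S\text{ small}}\ \sum_{a=0}^{q-1}\omega^{a\gamma_S(\alpha_0)} .$$

These numbers are nonnegative integer multiples of $q^{-|I|}$. By the case $I=\emptyset$, they sum to 1 over $\alpha_0$.

If $\psi_0(\alpha_0)\ne0$, every small component has residue 0. Then $\alpha_0$ has a completion whose only nonzero defect is $q-1$, at a node of the large component. This completion has $f=0$, and that node has an edge outside $I$.

Let $\psi$ equal $\psi_0$ on encoded labelings and 0 elsewhere. Given $\alpha$, let $I$ consist of the edges of $G_0$ that have a copy labeled by $\alpha$. Then $\psi(\alpha)$ is the sum of $\psi_0(\alpha_0)$ over the labelings $\alpha_0$ of $I$ whose encodings agree with $\alpha$. The claims follow. $\square$

Fix a table $\xi^0$, to be chosen later. For $\kappa\in\Pi$, let $\xi^\kappa$ be obtained from $\xi^0$ by flipping the cells $(e,\kappa_e)$, $e\in E$. All matrices below are indexed by $\Pi\times\Pi$, with column $\kappa$ standing for the table $\xi^\kappa$. Their order is $L:=\ell^n$. Define

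$$\Gamma(\pi,\kappa):=(-1)^{|\{e:\ \pi_e\ne\kappa_e\}|}\,\psi(\xi^\kappa_\pi).$$

The labelings $\xi^\kappa_\pi$ and $\xi^0_\pi$ agree exactly on the edges with $\pi_e\ne\kappa_e$. So inclusion-exclusion gives

$$\Gamma=\sum_{I\subseteq E}\Gamma_I,\qquad\Gamma_I(\pi,\kappa):=(-1)^{|I|}\,\psi(\xi^0_\pi|_I)\,[\pi=\kappa\text{ outside }I]. \tag{8}$$

This identity holds with any function in place of $\psi$. Let $\Gamma_{\le j}:=\sum_{|I|\le j}\Gamma_I$, and note that $\Gamma_{\le0}$ is the identity matrix.

**Lemma 6** *(a) For $j\ge0$, $\operatorname{rank}(\Gamma-\Gamma_{\le j})\le\ell^{-(j+1)/2}L$.*

*(b) For $j\le6d$, the matrix $q^j\Gamma_{\le j}$ is integer, and the absolute values in each of its rows sum to at most $\ell^{3j}$.*

*(c) If all labelings read on a rectangle extend the same dead $\alpha$ with $|\alpha|\le d$, then the corresponding submatrix of $\Gamma$ has rank at most $\ell^{-5d/2}L$.*

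**Proof.** (a) The matrix $\Gamma_I$ has at most $\ell^{n-|I|}$ distinct columns, and $\sum_{i>j}(n/\ell)^i\le\ell^{-(j+1)/2}$.

(b) Each row of $\Gamma_I$ has at most $\ell^{|I|}$ nonzero entries. Apply Lemma 5 and the bound $q^j(n\ell+1)^j\le\ell^{3j}$.

(c) Set $\psi$ to zero outside the completions of $\alpha$. This does not change the submatrix. By Lemma 5, it makes all terms of (8) with $|I|\le5d$ vanish. Now argue as in (a). $\square$

The following estimate links congruences with rank over the reals.

**Lemma 7** *Let $X$ be an integer matrix in which the absolute values in each row sum to at most $2^{t/2}$, where $t\ge1$ is an integer. If $X=X_0+2^tY$, and the entries of $Y$ are rationals with odd denominators, then $\operatorname{rank}X\le2\operatorname{rank}X_0$.*

**Proof.** Let $\rho:=\operatorname{rank}X_0$. The entries of $X_0$ also have odd denominators. Expand a minor of $X$ of order $2\rho+1$ by linearity in its rows. Terms with more than $\rho$ rows from $X_0$ vanish, so the minor is an integer divisible by $2^{t(\rho+1)}$. Its absolute value is at most $2^{t(2\rho+1)/2}<2^{t(\rho+1)}$, so it is zero. $\square$

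**Proof of Proposition 1.** Suppose that such a system exists, and take the representation (2). Put

$$t:=h^2,\qquad D:=2^rt\le h^3,\qquad T:=2^{h^4},\qquad\varepsilon:=2^{-10h}.$$

Since $h^4=o(N)$ and $\log\ell=O(\log N)$, for large $N$ we have $h\le6d$, $(q-1)\Delta\le d$, and

$$\max\{m,(M+1)^D\}\le T,\qquad2T\ell^{-d/2}\le\varepsilon,\qquad\ell^{-(h+1)/2}\le\varepsilon,\qquad2^{hr}\ell^{3h}\le2^{t/2}. \tag{9}$$

*Step 1: the rectangles $R_u$ have small rank.* Apply Lemma 4 to every $R_u$ with $|u|\le D$. If $\xi^0$ is uniform, so is each $\xi^\kappa$. The probability that some $\xi^\kappa$ is exceptional for one of these rectangles is at most $LT\ell^{-2n}<1$. Choose $\xi^0$ so that none is.

Because $F$ is positive on $R_u$, the types of its full rectangles are dead. By Lemma 6(c), the restriction of $\Gamma$ to $R_u$ has rank at most

$$\ell^{-d/2}L+\ell^{2d}\ell^{-5d/2}L=2\ell^{-d/2}L,$$

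where the first term accounts for the exceptional selections.

Call a matrix $J$ *negligible* if it is a sum of at most $T$ matrices of rank at most one, each supported in some $R_u$ with $|u|\le D$. Entrywise multiplication by a rank-one matrix only scales rows and columns. Hence, by (9),

$$\operatorname{rank}(J\circ\Gamma)\le\varepsilon L\qquad\text{for every negligible }J. \tag{10}$$

*Step 2: each cut has small rank.* For every $\pi$ choose some $g_\pi\in\mathcal G_\pi$, or put $g_\pi:=0$ and $\Phi_{g_\pi}:=0$. Write $s^\kappa:=s(y_{\xi^\kappa})$, and let

$$C(\pi,\kappa):=g_\pi(y_{\xi^\kappa})=\Phi_{g_\pi}(s^\kappa).$$

We claim that

$$\operatorname{rank}(C\circ\Gamma)\le3\cdot2^h\varepsilon L. \tag{11}$$

The slacks may be huge, so we first reduce them. Write $s^\kappa=w^\kappa+2^rv^\kappa$, with $0\le w^\kappa_i<2^r$. By Lemma 2(b), $C=C'+C''$, where

$$C'(\pi,\kappa):=\Phi_{g_\pi}(w^\kappa),\qquad C''(\pi,\kappa):=\sum_i\Phi_{g_\pi}(2^r\mathbf 1_i)\,v_i^\kappa .$$

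The $i$-th term of $C''$ is supported in $R_{2^r\mathbf 1_i}$, so $C''$ is negligible. Each $g_\pi$ lies in the span of $1,s_1,\dots,s_M$, which gives $\operatorname{rank}C\le M+1$ and $\operatorname{rank}C'\le2M+1$. By Lemma 2(b), the entries of $C'$ are at most $(2M+2)^r\le2^{hr}$.

Now expand $\Phi_{g_\pi}(w^\kappa)$ as in (1). The term of index $u$ is a function of $\pi$ times a function of $\kappa$. By Lemma 2(c) and $w^\kappa\le s^\kappa$, it is supported in $R_u$, and it is divisible by $2^t$ when $|u|>D$. So $C'=J+2^tY$, with $J$ negligible and $Y$ integer. It follows that

$$X:=q^h\,C'\circ\Gamma_{\le h}=q^h\big(J\circ\Gamma-C'\circ(\Gamma-\Gamma_{\le h})\big)+2^tq^h\,Y\circ\Gamma .$$

By Lemma 6(b) and (9), $X$ is an integer matrix whose absolute row sums are at most $2^{t/2}$. The entries of $Y\circ\Gamma$ have odd denominators, because $q$ is odd. By Lemma 6(a) and (9),

$$\operatorname{rank}\big(C'\circ(\Gamma-\Gamma_{\le h})\big)\le(2M+1)\varepsilon L .$$

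Together with (10), Lemma 7 now gives $\operatorname{rank}X\le2(2M+2)\varepsilon L$. Finally,

$$C\circ\Gamma=q^{-h}X+C'\circ(\Gamma-\Gamma_{\le h})+C''\circ\Gamma$$

has rank at most $3(2M+2)\varepsilon L$. This proves (11).

*Step 3: the contradiction.* By (2), the matrix $F$, restricted to our columns, is a sum of $M+1$ matrices. Each is obtained from a matrix $C$ as in Step 2 by scaling its rows with real numbers. Hence

$$\operatorname{rank}(F\circ\Gamma)\le3\cdot4^h\varepsilon L .$$

Let $\Sigma(\pi,\kappa):=\sum_v\operatorname{def}_v(\xi^\kappa_\pi)$. As in (6), $\Sigma$ is a linear combination of the indicators of at most $m$ rectangles. Each of them fixes the labels on the edges at one node in a way that gives this node a nonzero defect. Such a partial labeling is dead and has at most $d$ edges. Lemma 6(c) and (9) therefore give $\operatorname{rank}(\Sigma\circ\Gamma)\le\varepsilon L$.

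By the definition of $f$,

$$(q-1)\Gamma=\Sigma\circ\Gamma-q\,F\circ\Gamma .$$

So $\operatorname{rank}\Gamma\le4^{h+1}\varepsilon L<L/2$. But Lemma 6(a) with $j=0$ gives $\operatorname{rank}\Gamma\ge(1-\ell^{-1/2})L>L/2$. $\square$

## 5 Applications

The lower bound is not confined to specially built systems. We consider the five formulations in Section 5 of Caprara and Fischetti (1996), each with the bounds 0 and 1 on its variables.

**Theorem 4** *There is a constant $c>0$ with the following property. For each of the five formulations below, and for infinitely many numbers $k$ of nodes, no reformulation with at most $2^{k^c}$ rows simulates the mod-3 cuts in $r\le c\log_2k$ rounds. For plant location, the $k$ nodes are suitably divided into clients and plants.*

Take the system of Section 4.4 for $q=3$. Write it as $w\ge0$ and $\sum_{j\in J_i}w_j=1$ for all $i$, where $|J_i|\ge2$, and order each set $J_i$. In each formulation we shall use between $N$ and $O(m^2)$ nodes, represent each $w_j$ by the slack of a bound, and declare some rows, or sums of rows, *tight*. The following two properties will hold.

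- (E1) Each $\sum_{j\in J_i}w_j-1$ is a linear combination of the tight inequalities, with coefficients in $\frac12Z$.
- (E2) Each $\{0,1\}$-solution $w$ is attained at an integer point of the formulation where the tight inequalities hold with equality.

These properties suffice. Substitute (E1) into the derivation of the cut from (6). Since 2 is invertible modulo 3, the multipliers of the tight inequalities can be replaced by residues in $\{0,1,2\}$. The result is a mod-3 cut of the formulation. Its value is $F(\pi,\xi)$ at the point that (E2) assigns to the table $\xi$.

A reformulation that simulates these cuts thus realizes $F$, and Proposition 1 applies. It remains to give the constructions.

### 5.1 The Clique Partitioning Polytope

With $\bar x:=1-x$, the rows are the triangle inequalities $\bar x(a,c)\le\bar x(a,b)+\bar x(b,c)$. Take as nodes the empty set, the singletons $\{j\}$, and the initial segments of the sets $J_i$. Let $w_j:=\bar x(\emptyset,\{j\})$.

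Consecutive nonempty segments $S$ and $S'=S\cup\{j\}$ define a quadrilateral with vertices $\emptyset,S,S',\{j\}$ in this order. Declare tight the four inequalities that bound a diagonal by two sides. Also declare $\bar x(\emptyset,J_i)\le1$ tight.

In each quadrilateral, twice either diagonal then equals the perimeter. Hence $2\bar x(\emptyset,S')=2\bar x(\emptyset,S)+2w_j$, which gives (E1). For (E2), partition the nodes $S$ into two classes according to the value of $\sum_{j\in S}w_j\in\{0,1\}$.

### 5.2 The Asymmetric Traveling Salesman Polytope

The rows are the degree equations and the subtour elimination constraints. The construction follows Karp (1972). Take nodes $t_j$, indexed cyclically by the variables $w_j$. For each $i$ take a directed cycle on new nodes $u_{ij}$, $j\in J_i$, and let $u^-_{ij}$ be the predecessor of $u_{ij}$ on it. If $j$ belongs to $J_{i_1},\dots,J_{i_a}$, add the arc $(t_j,t_{j+1})$ and the arcs

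$$(t_j,u_{i_1j}),\quad(u^-_{i_1j},u_{i_2j}),\quad\dots,\quad(u^-_{i_aj},t_{j+1}).$$

Let $w_j$ be the variable of the first displayed arc. Declare tight the degree equations, the lower bounds of all arcs not mentioned, and the subtour constraints of the cycles.

The degree equations give the value $w_j$ to every displayed arc, and the value $1-w_j$ to $(u^-_{ij},u_{ij})$. The subtour constraints then yield (E1). For (E2), go from $t_j$ to $t_{j+1}$ directly if $w_j=0$, and through all nodes of the cycles $i_1,\dots,i_a$ if $w_j=1$.

### 5.3 The Uncapacitated Plant Location Polytope

The rows are $x_{ij}\le y_j$ and $\sum_jx_{ij}=1$. Take a client for each $i$ and a plant for each $j$, and let $w_j:=y_j$. Declare tight the equations, the rows $x_{ij}\le y_j$ with $j\in J_i$, and the bounds $x_{ij}\ge0$ with $j\notin J_i$. Both properties are immediate.

### 5.4 The Acyclic Subgraph and Linear Ordering Polytopes

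The rows of the acyclic subgraph formulation are the inequalities $x(C)\le|C|-1$ for directed cycles $C$. Take node-disjoint arcs $a_j$ and $a_{ij}$, for $j\in J_i$, and let $w_j:=x(a_j)$.

To *link* one arc to another, join the head of the first to the tail of the second. Link the arcs $a_{ij}$ cyclically for each $i$, and link each $a_{ij}$ to $a_j$ and back. Declare tight the upper bounds of the links and the inequalities of these two kinds of cycles. Then $x(a_{ij})=1-w_j$, and (E1) follows.

For a $\{0,1\}$-solution $w$, keep the links and those arcs $a_j$, $a_{ij}$ that have value 1. A cycle through a link between $a_{ij}$ and $a_j$ would need both of these arcs, and one of them is absent. Any other cycle would need all the arcs $a_{ij}$ for some $i$, and again one is absent. This proves (E2).

In the linear ordering formulation, every cycle inequality is a sum of triangle inequalities and rows of the equations $x_{uv}+x_{vu}=1$; see Caprara and Fischetti (1996). So the same construction gives (E1).

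For (E2), extend the acyclic subgraph above to a linear order. Each absent arc $a_j$ or $a_{ij}$ stays absent, since all the other arcs of its cycle of length four are present. This completes the proof of Theorem 4. $\square$

## 6 Conclusions

Although the $\{0,\frac12\}$-closure depends on the formulation, no compact choice of formulation makes it as strong as the Chvátal closure in general. Consider set partitioning systems, a fixed modulus $q$, and pure integer reformulations of polynomial size. In the worst case, the number of rounds needed to replace the mod-$q$ cuts is within an additive constant of $\log_2q$ if $q$ is a power of two, and it is $\Theta(\log m)$ otherwise.

Three questions remain open here. First, we do not know whether two rounds can be replaced by one at polynomial cost, since for fixed $q$ Theorem 3 gives only a polynomial bound. Second, we have no system whose Chvátal closure is known to be integral and which still resists every compact reformulation. Third, our proofs use the integrality of all slacks, so they do not cover reformulations with continuous variables.
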